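\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\AR}{\mathsf{AR}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\spn}{span}

\title{\bf Optimal Coresets for Panel Regression\\ with Interactive Fixed Effects}
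\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs coresets for panel regression with interactive fixed effects, where a rank-$r$ matrix of unobserved effects is fitted together with $d$ regression coefficients.
The model has about $r(N+T)$ free parameters.
Nevertheless, every real $N\times T$ panel has a weighted subpanel of $O(rd/\eps^2)$ individuals and $O(rd/\eps^2)$ periods that preserves the least-squares objective, minimized over the effects, up to a factor $1\pm\eps$ for all coefficient vectors at once.
No assumption is made on the values of the data, and the subpanel is found in time linear in $NT$.
Both side lengths are optimal up to constant factors for $\eps\geq d^{-1/2}$.
The result extends to autocorrelated errors and, with polynomial size, to quantile and $\ell_p$-regression.
\end{abstract}

\tableofcontents

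\section{Introduction}
\label{sec:intro}

A panel dataset records an outcome $y_{it}\in\R$ and features $x_{it}\in\R^d$ for $N$ individuals over $T$ periods.
A main reason to collect such data is to control for unobserved quantities that are correlated with the features.
This is done by fitting those quantities as \emph{fixed effects}.
In the interactive fixed effects (IFE) model~\cite{pesaran,bai,moonweidner}, each individual has a loading $\lambda_i\in\R^r$, each period has a factor $f_t\in\R^r$, and $\beta$ is estimated by minimizing
\[
\psi(\beta)=\min_{\lambda_i,f_t\in\R^r}\ \sum_{i\in[N]}\sum_{t\in[T]}\big(y_{it}-x_{it}^\top\beta-\lambda_i^\top f_t\big)^2 .
\]
This function is not convex, and each evaluation is a low-rank approximation problem for an $N\times T$ matrix.

A coreset is a small weighted part of the data that approximates an objective at all parameter values.
Huang, Sudhir and Vishnoi~\cite{hsv} introduced coresets for panel data and obtained sizes independent of $N$ and $T$.
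They treat the random effects model and set fixed effects aside, because the number of parameters would grow with the panel.
This leaves the following question: \emph{can a regression with fixed effects be solved on a part of the panel whose size depends on neither $N$ nor $T$?}

For a single $\beta$ the answer is yes, since $O(r/\eps^2)$ rows of a matrix preserve its rank-$r$ approximation cost~\cite{cemmp}.
However, the important rows depend on the singular vectors of the residual matrix, and these move with $\beta$.
Moreover, $\psi(\beta)$ can be arbitrarily small compared with the norm of that matrix, so a small change of $\beta$ can change it by an arbitrarily large factor.

\paragraph{Our contributions.}
We answer the question affirmatively and determine how many individuals and periods are needed.
The errors may follow the $\AR(q)$ model of~\cite{hsv}; put $D=(q+2)(d+1)$.
\begin{enumerate}
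\item Every panel has an $\eps$-coreset for IFE that is a subpanel of $O(rD/\eps^2)$ individuals and $O(rD/\eps^2)$ periods. It is found in time $O(NTrD^2)+\poly(r,D,1/\eps)$ (Theorem~\ref{thm:main}). The size has no logarithmic factor, condition number or stationarity margin.
\item Behind this is a statement about matrices. For any $D$-dimensional linear space of matrices, one weighted set of $O(rD/\eps^2)$ rows preserves the cost of every $r$-dimensional subspace for every matrix in the space (Theorem~\ref{thm:rows}).
\item We prove matching lower bounds (Theorem~\ref{thm:lower}). The row bound is tight for all $r,D$ and $\eps\leq1/64$. For $q=0$, both sides of the subpanel are tight when $\eps\geq d^{-1/2}$. For $q=0$ and constant $\eps$, even arbitrary weighted sets of individual-time pairs cannot be asymptotically smaller.
\item For quantile and $\ell_p$-regression with interactive fixed effects, we construct subpanels of size $\poly(r,D,1/\eps)$ (Theorem~\ref{thm:lp}). Coresets for $\ell_1$-regression with panel data were proposed as future work in~\cite{hsv}.
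\end{enumerate}

\noindent
The least-squares proof has two parts.
We first find one subspace of $\R^N$, of dimension $O(rD)$, that serves as the space of loadings for all parameter values up to a constant factor.
This reduces the coreset property to bounds on matrices that depend linearly on the weights.
One of them is a cross term whose Frobenius norm must be small uniformly over a linear space.
A direct use of spectral sparsification for this term has size growing with $T$.
The second part is an asymmetric form of the Batson--Spielman--Srivastava theorem (Lemma~\ref{lm:barrier}), in which one factor of a matrix product is charged only for its spectral norms.

\subsection{Related work}

Coresets for panel regression and for time series clustering appear in~\cite{hsv,hsv2}.
Both papers use the Feldman--Langberg framework~\cite{fl} for models whose number of parameters does not grow with the data.
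Our definition keeps the inner minimization in the coreset objective, as~\cite{hsv} does for clustered regression.

Theorem~\ref{thm:rows} joins two known results.
The case $D=1$ is projection-cost preserving selection~\cite{cemmp}; see also~\cite{cmm}.
Without factors, the problem is spectral sparsification of a sum of positive semidefinite matrices~\cite{bss,shs}.
Cohen, Nelson and Woodruff~\cite{cnw} extend~\cite{bss} to matrix products, with a size governed by the Frobenius norms of both factors.

Low-rank approximation of parameter-dependent matrices is studied in~\cite{kl,pn}.
Kressner and Lam~\cite{kl} apply one Gaussian sketch to all generators of an affine family, which is also our first step.
They bound the error on average over the parameter, and uniformly on an interval up to an additive Lipschitz term.
Park and Nakatsukasa~\cite{pn} update row and column subsets as the parameter moves.
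These works approximate the matrices rather than preserve the objective on a fixed submatrix.
In econometrics, removing the factors by a single projection goes back to Pesaran~\cite{pesaran}, under a generative model for the features.

For other losses, there are coresets for multiple $\ell_p$-regression~\cite{wy} and $\ell_p$ subspace approximation~\cite{lmw}, and column selection algorithms for entrywise low-rank approximation~\cite{cgklpw,mw}.
These concern one fixed data matrix.
Techniques that we borrow are credited where they are used.

\section{Regression with interactive fixed effects}
\label{sec:pre}

For a matrix $A$, we write $A_i$ for its $i$-th row and $A_{\cdot t}$ for its $t$-th column.
Its spectral, Frobenius and entrywise $\ell_p$ norms are $\|A\|$, $\|A\|_F$ and $\|A\|_p$.
The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $\Pi_V^\perp=I-\Pi_V$.
Let
\[
\tau_r(A):=\min_{\rank L\leq r}\|A-L\|_F^2=\min_{\dim F\leq r}\sum_i\dist(A_i,F)^2 .
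\]
Running times count real arithmetic operations, with the SVD at its usual cost.

We consider the model $y_{it}=x_{it}^\top\beta+\lambda_i^\top f_t+e_{it}$ with $\AR(q)$ errors, $q\geq0$.
As in~\cite{hsv}, the autocorrelation vector $\rho$ lies in the open unit ball $B^q$, and the inverse covariance matrix is $P_\rho^\top P_\rho$.
Here $P_\rho\in\R^{T\times T}$ has diagonal $(\sqrt{1-\|\rho\|^2},1,\ldots,1)$, entries $-\rho_j$ at positions $(t,t-j)$, and zeros elsewhere.
Let $y_i\in\R^T$ and $X_i\in\R^{T\times d}$ hold the data of individual $i$.

\begin{definition}[\bf IFE objective]
\label{def:ife}
The parameter space is $\calP=\R^d\times B^q$.
For $\zeta=(\beta,\rho)\in\calP$, let $A(\zeta)\in\R^{N\times T}$ have rows $(P_\rho(y_i-X_i\beta))^\top$.
The objective with $r$ factors is
\[
\psi(\zeta):=\min_{f\in\R^{T\times r},\ \lambda_i\in\R^r}\ \sum_{i\in[N]}\|P_\rho(y_i-X_i\beta-f\lambda_i)\|^2=\tau_r(A(\zeta)).
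\]
\end{definition}

\noindent
The last equality holds because $P_\rho$ is invertible.
For $q=0$ this is the objective of~\cite{bai}, and for $r=0$ it is the GLSE objective of~\cite{hsv}.
We assume $1\leq r<\min\{N,T\}$ for the input panel, since $\psi$ vanishes for larger $r$.

Every $P_\rho$ is a linear combination of $q+2$ fixed matrices: the two parts of the diagonal and $q$ shifts.
Hence all $A(\zeta)$ lie in a linear space $\calA\subseteq\R^{N\times T}$ spanned by $D=(q+2)(d+1)$ matrices, which can be written down in time $O(NTD)$.
This is the only property of the model that the upper bounds use.

\section{Our coreset definitions for fixed effects}
\label{sec:def}

\begin{definition}[\bf Coresets for IFE]
\label{def:coreset}
A set $S\subseteq[N]\times[T]$ with weights $w:S\to\R_{>0}$ is an $\eps$-coreset for IFE if, for all $\zeta\in\calP$,
\[
\psi_S(\zeta):=\inf_{\lambda_i,f_t\in\R^r}\sum_{(i,t)\in S}w(i,t)\,\big(A(\zeta)_{it}-\lambda_i^\top f_t\big)^2\in(1\pm\eps)\,\psi(\zeta).
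\]
It is a \emph{subpanel} if $S=I_S\times J_S$ and $w(i,t)=w'_iw''_t$.
\end{definition}

\noindent
The function $\psi_S$ depends on at most $(q+1)|S|$ observations.
A minimizer of $\psi_S$ over any subset of $\calP$ minimizes $\psi$ there up to a factor $\frac{1+\eps}{1-\eps}$.
For a subpanel, extend $w'$ and $w''$ by zeros. Then
\begin{equation}
\label{eq:subpanel}
\psi_S(\zeta)=\tau_r\big(\diag(w')^{1/2}A(\zeta)\diag(w'')^{1/2}\big),
\end{equation}
so $\psi_S$ is evaluated by one small SVD.
We build subpanels one side at a time.

\begin{definition}[\bf Row coresets]
\label{def:row}
A vector $w\in\R^N_{\geq0}$ is an $\eps$-row coreset of a linear space $\calA\subseteq\R^{N\times T}$ if, for all $A\in\calA$ and all subspaces $F\subseteq\R^T$ with $\dim F\leq r$,
\[
\sum_iw_i\dist(A_i,F)^2\in(1\pm\eps)\sum_i\dist(A_i,F)^2 .
\]
Its size is its number of nonzero entries.
\end{definition}

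\begin{remark}[\bf Composition]
\label{rem:compose}
Minimizing over $F$ gives $\tau_r(\diag(w)^{1/2}A)\in(1\pm\eps)\tau_r(A)$.
The rescaled matrices, with the rows of weight zero deleted, again form a space with $D$ generators.
Also, $\tau_r$ is invariant under transposition.
So we may apply row coresets to rows and columns in any order.
By~\eqref{eq:subpanel} the result is a subpanel, and the approximation factors multiply.
\end{remark}

\section{Coresets for least squares}
\label{sec:ls}

\begin{theorem}[\bf Coresets for IFE]
\label{thm:main}
There is a randomized algorithm that, given any panel $X\in\R^{N\times T\times d}$, $Y\in\R^{N\times T}$, integers $r\geq1$, $q\geq0$ and $\eps\in(0,1)$, outputs a subpanel with
\[
|I_S|,\ |J_S|=O(rD/\eps^2),\qquad D=(q+2)(d+1).
\]
With probability at least $0.9$, it is an $\eps$-coreset for IFE, simultaneously for every number of factors from $0$ to $r$.
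The running time is $O(NTrD^2)+\poly(r,D,1/\eps)$.
\end{theorem}

\begin{theorem}[\bf Row coresets of a matrix space]
\label{thm:rows}
Every space $\calA$ spanned by $D$ matrices has an $\eps$-row coreset of size $O(rD/\eps^2)$.
One can be found in polynomial time with probability at least $0.99$.
\end{theorem}

\begin{theorem}[\bf Size lower bounds]
\label{thm:lower}
Let $r\geq1$ and $\eps\in(0,1/2]$.
\begin{enumerate}
\item For $q=0$ and $d\geq8$, there is a panel for which every subpanel $\eps$-coreset has both $|I_S|$ and $|J_S|$ at least $\Omega(r\min\{d/\eps^2,d^2\})$.
\item For $q=0$ and $d\geq2$, there is a panel for which every $\eps$-coreset has $|S|=\Omega(r^2d^2)$.
\item For $D\geq1$ and $\eps\leq1/64$, there is a $D$-dimensional space whose $\eps$-row coresets all have size $\Omega(rD/\eps^2)$.
\end{enumerate}
\end{theorem}

\subsection{Algorithm for Theorem~\ref{thm:main}}

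The algorithm makes four reductions, each with error $\eps/8$.
The first two are fast, and the last two reach the optimal size.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: Coreset construction for IFE}
\begin{enumerate}
\item Write down the $D$ generators of $\calA$.
\item Reduce the rows, and then the columns, to $\poly(r,D,1/\eps)$ by importance sampling (Lemma~\ref{lm:presample}).
\item Reduce the rows, and then the columns, to $O(rD/\eps^2)$. Each time, compute a loading space (Lemma~\ref{lm:loading}) and select weights by the barrier method (Lemma~\ref{lm:barrier}).
\item Output the remaining individuals and periods, each with the product of its two weights.
\end{enumerate}}}
\end{center}

\subsection{Useful notation and lemmas}

Throughout, $\calA\subseteq\R^{N\times T}$ is a nonzero space given by $D$ generators.

\begin{definition}[\bf Loading space]
A subspace $V\subseteq\R^N$ is a loading space of $\calA$ with distortion $K\geq1$ if $\|\Pi_V^\perp A\|_F^2\leq K\tau_r(A)$ for all $A\in\calA$.
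Its residual space is $\calR=\{\Pi_V^\perp A:A\in\calA\}$.
\end{definition}

\begin{lemma}[\bf Finding a loading space]
\label{lm:loading}
(a) In time $O(N(T+r)rD^2)$ one can compute $V_0$ with $\dim V_0\leq5rD$ that, for any $\delta\in(0,1)$, has distortion $2D/\delta$ with probability at least $1-\delta$.

(b) Given $V_0$ with distortion $K\geq2$, one can compute in time $\poly(N,T,D,\log K)$ a loading space $V$ with distortion $6$ and $\dim V\leq\dim V_0+4rD$.
\end{lemma}

\begin{lemma}[\bf Sufficient conditions]
\label{lm:conditions}
Let $V$ be a loading space with distortion $K$, and let the columns of $U$ be an orthonormal basis of $V$.
Let $w\geq0$ and $E=\diag(w)-I$.
Suppose that, for all $R\in\calR$ with $\|R\|_F=1$ and all orthogonal projections $P$ of rank at most $r$,
\begin{equation}
\label{eq:four}
\|U^\top EU\|\leq\eta,\quad \|U^\top ER\|_F\leq\eta,\quad |\tr(R^\top ER)|\leq\eta,\quad |\tr(PR^\top ER)|\leq\eta .
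\end{equation}
Then $w$ is a $5K\eta$-row coreset of $\calA$.
\end{lemma}

\begin{lemma}[\bf Asymmetric sparsification]
\label{lm:barrier}
Let $L_i\in\R^{k\times a}$ and $M_i\in\R^{k\times b}$, $i\in[N]$, satisfy
\[
\sum_iL_i^\top L_i\preceq I,\qquad \sum_iM_i^\top M_i\preceq I,\qquad \sum_i\|L_i\|^2\leq m,\qquad 1\leq b\leq m .
\]
For every integer $n\geq m$, a deterministic polynomial-time algorithm finds $w\geq0$ with at most $n$ nonzero entries such that
\[
\Big\|\sum_i(w_i-1)L_i^\top M_i\Big\|\leq34\sqrt{m/n}.
\]
\end{lemma}

\noindent
The bound depends on neither $a$ nor $\sum_i\|L_i\|_F^2$. In our application both grow with $T$.

\begin{lemma}[\bf Fast reduction]
\label{lm:presample}
With probability at least $0.98$, one can compute an $\eps$-row coreset of size $\poly(r,D,1/\eps)$ in time $O(N(T+r)rD^2)+\poly(r,D,1/\eps)$.
\end{lemma}

\noindent
We also use the following consequence of Cauchy--Schwarz:
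\begin{equation}
\label{eq:cs}
R=\sum_jc_jB^{(j)}\quad\Longrightarrow\quad RR^\top\preceq\|c\|^2\sum_jB^{(j)}B^{(j)\top}.
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:rows}}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
By Lemma~\ref{lm:loading} with $\delta=0.01$, we obtain a loading space $V$ with distortion $6$ and $\dim V\leq9rD$.
Let $\{R^{(j)}\}$ be a Frobenius-orthonormal basis of $\calR$, and define
\[
\Phi=\sum_jR^{(j)}R^{(j)\top},\qquad G=\Pi_V+r\Phi(I+r\Phi)^{-1}.
\]
The range of $\Phi$ is orthogonal to $V$, and $\tr\Phi\leq D$.
Hence $0\preceq G\preceq I$ and $\tr G\leq10rD$.

Let $\calM=\{[x,R]:x\in V,\ R\in\calR\}\subseteq\R^{N\times(T+1)}$, a space of dimension $b\leq10rD$.
Identify it with $\R^b$ through a Frobenius-orthonormal basis.
Let $M_i:\R^b\to\R^{T+1}$ return the $i$-th row of a matrix in $\calM$, so that $\sum_iM_i^\top M_i=I_b$.
Let $g_i$ be the $i$-th column of $G^{1/2}$, and put
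\[
L_i=\tfrac1{\sqrt2}\big[\,g_i^\top\otimes I_{T+1},\ M_i\,\big].
\]
Then $\sum_iL_i^\top L_i\preceq\diag(G\otimes I,I_b)\preceq I$ and $\sum_i\|L_i\|^2\leq\frac12(\tr G+b)\leq10rD$.
Apply Lemma~\ref{lm:barrier} with $m=10rD$ and $n=\lceil m(2040/\eps)^2\rceil$, so that its error is at most $\eta_0=\eps/60$.
The two blocks of its conclusion give, for all $M\in\calM$,
\begin{equation}
\label{eq:two}
\|G^{1/2}EM\|_F\leq\sqrt2\,\eta_0\|M\|_F,\qquad |\tr(M^\top EM)|\leq\sqrt2\,\eta_0\|M\|_F^2 .
\end{equation}

We verify~\eqref{eq:four} with $\eta=2\eta_0$.
The second bound in~\eqref{eq:two}, for $M=[x,0]$ and $M=[0,R]$, gives the first and third conditions.
The first bound gives the second condition, because $U^\top=U^\top G^{1/2}$.

For the fourth, let $\|R\|_F=1$.
By~\eqref{eq:cs}, $RR^\top\preceq\Phi$.
So the columns of $R$ lie in the range of $\Phi$, and $\|R^\top\Phi^+R\|\leq1$.
On that range the pseudoinverse $G^+$ equals $I+\Phi^+/r$.
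Thus $RP=G^{1/2}C$ for $C=(G^+)^{1/2}RP$, where
\[
\|C\|_F^2=\|RP\|_F^2+\tfrac1r\tr(PR^\top\Phi^+RP)\leq2 .
\]
Therefore $|\tr(PR^\top ER)|=|\tr(C^\top G^{1/2}ER)|\leq2\eta_0$.
By Lemma~\ref{lm:conditions}, $w$ is a row coreset with error $5\cdot6\cdot2\eta_0=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The four reductions of Algorithm~1 all succeed with probability at least $0.94$.
By Remark~\ref{rem:compose}, the output approximates $\psi$ within $(1\pm\eps/8)^4\subseteq1\pm\eps$.
This also holds for fewer factors, since Definition~\ref{def:row} covers all $\dim F\leq r$.
As $r<\min\{N,T\}$, Steps 1 and 2 take time $O(NTrD^2)+\poly(r,D,1/\eps)$.
Step 3 runs on an input of size $\poly(r,D,1/\eps)$.
\end{proof}

\begin{remark}[\bf Additive effects]
For $q=0$, the theorem extends to effects $\alpha_i+\gamma_t+\lambda_i^\top f_t$, with $r+2$ in place of $r$ in the bounds.
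This includes the classical two-way model, $r=0$.
After rescaling, the additive part is $\alpha_iv'_t+v_i\gamma_t$ for known vectors $v,v'$.
The first term only requires $v'\in F$.
For the second, take a row coreset of $\{[A,cv]:A\in\calA,\ c\in\R\}$.
As $c\to\infty$, the distance from $[A_i,cv_i]$ to $(F\times\{0\})+\spn\{(\gamma,c)\}$ tends to $\dist(A_i-v_i\gamma,F)$.
So these costs are preserved as well.
\end{remark}

\subsection{Proof of Lemma~\ref{lm:loading}: Finding a loading space}

We use the following known bound.

\begin{theorem}[\bf Theorem 10.5 of~\cite{hmt}, in the squared form of Theorem 2 of~\cite{kl}]
\label{thm:hmt}
Let $A\in\R^{N\times T}$, $k,s\geq2$ and $k+s\leq\min\{N,T\}$.
Let $\Omega\in\R^{T\times(k+s)}$ be standard Gaussian, and let $W$ be the range of $A\Omega$.
Then $\Exp\|\Pi_W^\perp A\|_F^2\leq(1+\frac{k}{s-1})\tau_k(A)$.
\end{theorem}

\noindent
If $k+s>\min\{N,T\}$, the error is zero almost surely, so the bound still holds.

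\begin{proof}[Proof of Lemma~\ref{lm:loading}(a)]
Take $k=r+1$ and $s=r+2$.
Let $V_0$ be spanned by the columns of $A\Omega$ over the $D$ generators $A$.
Then $\dim V_0\leq5rD$, and an orthonormal basis is computed in the stated time.
By linearity, $V_0$ contains the range of $A\Omega$ for every $A\in\calA$.

Thus $Q(A)=\|\Pi_{V_0}^\perp A\|_F^2$ is a random positive semidefinite quadratic form on $\calA$, and its mean satisfies $\bar Q\leq2\tau_r$.
Choose a basis $\{B^{(j)}\}$ of $\calA$ that diagonalizes $\bar Q$, with $\bar Q(B^{(j)})\in\{0,1\}$.
Almost surely, $Q(B^{(j)})=0$ whenever $\bar Q(B^{(j)})=0$.
By Markov's inequality, $\sum_jQ(B^{(j)})\leq D/\delta$ with probability at least $1-\delta$.
In that event every $A=\sum_jc_jB^{(j)}$ satisfies
\[
Q(A)\leq\Big(\sum_j|c_j|\,Q(B^{(j)})^{1/2}\Big)^2\leq\frac D\delta\,\bar Q(A)\leq\frac{2D}\delta\,\tau_r(A).\qedhere
\]
\end{proof}

\noindent
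Part (b) uses a fixed-point iteration in the spirit of those for Lewis weights~\cite{cp} and ridge leverage scores~\cite{cmm}.
It shrinks directions instead of deleting them, so the dimension does not accumulate over the rounds.

\begin{proof}[Proof of Lemma~\ref{lm:loading}(b)]
Let $\calR_0$ be the residual space of $V_0$, and let $H_0=I_N$.
Given $H_k\succ0$, define $Q_k(R)=\tr(R^\top H_kR)$.
Take a $Q_k$-orthonormal basis $\{B^{(j)}\}$ of $\calR_0$ and set
\[
\Phi_k=\sum_jB^{(j)}B^{(j)\top},\qquad H_{k+1}=(I+2r\Phi_k)^{-1}.
\]

\emph{The trace of $I-H_k$ stays small.}
The number $x^\top\Phi_kx$ is the trace of the form $R\mapsto\|R^\top x\|^2$ relative to $Q_k$.
It is therefore independent of the basis, and it does not decrease when $Q_k$ decreases.
Since $H_1\preceq H_0$, induction gives $H_{k+1}\preceq H_k$ for all $k$.
Hence
\begin{equation}
\label{eq:trace}
\tr(I-H_{k+1})=2r\tr(H_{k+1}\Phi_k)\leq2r\tr(H_k\Phi_k)=2r\dim\calR_0\leq2rD .
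\end{equation}

\emph{The forms $Q_k$ contract.}
Let $R=\Pi_{V_0}^\perp A$ with $A\in\calA$.
By~\eqref{eq:cs}, $RR^\top\preceq Q_k(R)\Phi_k$, so $\|H_{k+1}^{1/2}R\|^2\leq Q_k(R)/(2r)$.
Multiplication by a contraction does not increase $\tau_r$.
Splitting off the top $r$ singular values gives
\[
Q_{k+1}(R)\leq r\|H_{k+1}^{1/2}R\|^2+\tau_r(H_{k+1}^{1/2}R)\leq\tfrac12Q_k(R)+\tau_r(A).
\]
Since $Q_0(R)\leq K\tau_r(A)$, we get $Q_k(R)\leq3\tau_r(A)$ for $k=\lceil\log_2K\rceil$.

For this $k$, let $V_1$ be spanned by the eigenvectors of $H_k$ with eigenvalue below $1/2$.
By~\eqref{eq:trace}, $\dim V_1\leq4rD$, and clearly $\Pi_{V_1}^\perp\preceq2H_k$.
So $V=V_0+V_1$ satisfies $\|\Pi_V^\perp A\|_F^2\leq\|\Pi_{V_1}^\perp R\|_F^2\leq2Q_k(R)\leq6\tau_r(A)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:barrier}: Asymmetric sparsification}

We apply the upper barrier of~\cite{bss} to the $b\times b$ Gram matrix of the accumulated error.

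\begin{proof}
Discard the indices with $L_i=0$, and let $\bar Z=\sum_iL_i^\top M_i$.
Start from $Z_0=0$.
In each of $n$ steps we choose a probability vector $(p_i)$ and an index $i$, and add
\[
\Delta_i=L_i^\top M_i/p_i-\bar Z
\]
to the current matrix.
At the end, $Z_n/n=\sum_i(w_i-1)L_i^\top M_i$ for some $w\geq0$ with at most $n$ nonzero entries.

Let $\gamma=576m$, $u_s=(n+s)\gamma$ and $\omega=b/u_0$.
We maintain
\begin{equation}
\label{eq:invariant}
W_s:=u_sI_b-Z_s^\top Z_s\succ0,\qquad \tr W_s^{-1}\leq\omega .
\end{equation}
This holds for $s=0$.
For $s=n$ it gives $\|Z_n/n\|^2\leq1152m/n$, which proves the lemma.

Assume~\eqref{eq:invariant} for some $s<n$.
Write $Z=Z_s$, $u=u_s$ and $W=W_s+\gamma I$.
Comparing eigenvalues,
\begin{equation}
\label{eq:shift}
\tr W^{-1}+\gamma\tr W^{-2}\leq\tr W_s^{-1}\leq\omega .
\end{equation}
If index $i$ is chosen, then $W_{s+1}=W-C_i$, where $C_i=Z^\top\Delta_i+\Delta_i^\top Z+\Delta_i^\top\Delta_i$.

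\emph{Choice of probabilities.}
Let $\Gamma_i=M_i^\top M_i+u^{-1}Z^\top L_i^\top L_iZ$ and $\bar\Gamma=\sum_i\Gamma_i\preceq2I$.
Since $\sum_i\tr(W^{-1}\Gamma_i)\leq2\omega$, there is a probability vector with
\[
p_i\geq\frac{\tr(W^{-1}\Gamma_i)}{4\omega}+\frac{\|L_i\|^2}{2m}.
\]
Let $\Lambda_i=\Gamma_i/p_i+\bar\Gamma$.
With expectations taken over $i\sim p$,
\begin{equation}
\label{eq:lambda}
\Exp\Delta_i=0,\qquad \Exp\Lambda_i\preceq4I,\qquad \tr(W^{-1}\Lambda_i)\leq6\omega .
\end{equation}

\emph{Bounds on $C_i$.}
By the AM--GM inequality, $\pm(Z^\top L_i^\top M_i+M_i^\top L_iZ)\preceq\sqrt u\,\Gamma_i$.
Hence $\pm(Z^\top\Delta_i+\Delta_i^\top Z)\preceq\sqrt u\,\Lambda_i$.
The matrix obtained by stacking the $L_i$ is a contraction, so $\bar Z^\top\bar Z\preceq\sum_iM_i^\top M_i\preceq\bar\Gamma$.
Therefore
\[
\Delta_i^\top\Delta_i\preceq\frac{2\|L_i\|^2}{p_i^2}M_i^\top M_i+2\bar\Gamma\preceq4m\Lambda_i .
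\]
We have $u\leq2u_0$ and $\sqrt{u_0}\geq24m$, so $\sqrt u+4m\leq\kappa:=2\sqrt{u_0}$.
It follows that
\[
\pm C_i\preceq\kappa\Lambda_i,\qquad \Exp C_i\preceq16mI .
\]

\emph{The potential.}
Let $\hat C_i=W^{-1/2}C_iW^{-1/2}$ and $\hat\Lambda_i=W^{-1/2}\Lambda_iW^{-1/2}$.
By~\eqref{eq:lambda}, $\|\hat\Lambda_i\|\leq6\omega$, so $\|\hat C_i\|\leq6\kappa\omega=12b/\sqrt{u_0}\leq1/2$.
Thus $W-C_i\succ0$ and $(I-\hat C_i)^{-1}\preceq I+\hat C_i+2\hat C_i^2$.
Since $\pm\hat C_i\preceq\kappa\hat\Lambda_i$, we can write $\hat C_i=\kappa\hat\Lambda_i^{1/2}O_i\hat\Lambda_i^{1/2}$ with $O_i$ symmetric and $\|O_i\|\leq1$.
This gives $\hat C_i^2\preceq6\omega\kappa^2\hat\Lambda_i=24b\hat\Lambda_i$.
Consequently,
\begin{align*}
\Exp\tr(W-C_i)^{-1}&\leq\tr W^{-1}+\Exp\tr(W^{-2}C_i)+48b\,\Exp\tr(W^{-2}\Lambda_i)\\
&\leq\tr W^{-1}+208m\tr W^{-2}\leq\omega,
\end{align*}
by~\eqref{eq:shift}.
Some index therefore preserves~\eqref{eq:invariant}, and we find it by trying all of them.
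\end{proof}

\subsection{Proofs of Lemmas~\ref{lm:conditions} and~\ref{lm:presample}}

The first proof follows the expansion used for a single matrix in~\cite{cw,cemmp}.

\begin{proof}[Proof of Lemma~\ref{lm:conditions}]
Fix $A\in\calA$ and $F$, and let $c=\|A\Pi_F^\perp\|_F^2\geq\tau_r(A)$ be the true cost.
Let $R=\Pi_V^\perp A$ and $C=U^\top A\Pi_F^\perp$.
Then $A\Pi_F^\perp=UC+R\Pi_F^\perp$, with $\|C\|_F^2\leq c$ and $\|R\|_F^2\leq Kc$.
Since $C\Pi_F^\perp=C$, the weighted cost minus the true cost equals
\[
\tr(C^\top U^\top EUC)+2\tr(C^\top U^\top ER)+\tr(R^\top ER)-\tr(\Pi_FR^\top ER).
\]
By~\eqref{eq:four}, its absolute value is at most $\eta(1+2\sqrt K+2K)c\leq5K\eta c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:presample}]
Use Lemma~\ref{lm:loading}(a) with $\delta=0.01$, so $K=200D$, and put $\eta=\eps/(5K)$.
Compute an orthonormal basis $U$ of $V_0$ and a Frobenius-orthonormal basis $\{R^{(j)}\}$ of its residual space.
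This takes the stated time.
Let $B=[U,R^{(1)},R^{(2)},\ldots]$, so that $\|B\|_F^2\leq m:=6rD$.

Draw $n$ rows independently with probabilities $p_i=\|B_i\|^2/\|B\|_F^2$, and give each draw weight $1/(np_i)$.
Bounding variances by second moments, each of
\[
\|B^\top EB\|_F^2\qquad\text{and}\qquad\sum_{j,l}\tr(R^{(j)\top}ER^{(l)})^2
\]
has expectation at most $\frac1n\sum_i\|B_i\|^4/p_i\leq m^2/n$.
For $n=\lceil200rm^2/\eta^2\rceil$, both are at most $\eta^2/r$ with probability at least $0.99$.
The second bound gives the third condition of~\eqref{eq:four}.
The matrix $U$ and every unit residual $R$ have the form $B\Theta$, where $\Theta$ has orthonormal columns.
So the first bound gives the other three conditions, using $\|P\|_F\leq\sqrt r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: Lower bounds}

With $Y=0$ and $q=0$, every linear map $\beta\mapsto A(\beta)$ comes from a panel.

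\begin{proof}[Proof of Part 1]
Let $h=\lfloor d/2\rfloor-2\geq2$.
For $\theta=(\alpha,\gamma,x)\in\R\times\R\times\R^h$, define a matrix $B(\theta)$ with $r+1$ columns as follows.
For each $c\in[r+1]$, it has one control row $(\alpha-c\gamma)e_c^\top$, and one row $(x_a-x_b)e_c^\top$ for each pair $a<b$ in $[h]$.
Let $A(\theta,\theta')=\diag(B(\theta),B(\theta')^\top)$, which uses at most $d$ features.
We bound $|I_S|$ by setting $\theta'=0$. The bound on $|J_S|$ is symmetric.

The nonzero columns have disjoint supports, with or without weights.
So $\tau_r$ is the smallest of the $r+1$ squared column norms.
Let $\calL=hI-\mathbf 1\mathbf 1^\top$ be the Laplacian of the complete graph.
Then
\[
\psi=\min_c\big[(\alpha-c\gamma)^2+x^\top\calL x\big],\qquad
\psi_S=\min_c\big[z_c(\alpha-c\gamma)^2+x^\top\calL_cx\big].
\]
Here $z_c\geq0$, and $\calL_c$ is a weighted Laplacian whose edges are selected rows of group $c$.
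Taking $\theta=(1,0,0)$ shows that every $z_c$ is positive.
Now fix $c$ and $x$, set $\alpha=c\gamma$, and let $\gamma\to\infty$.
Both minima are then attained at $c$, so $(1-\eps)\calL\preceq\calL_c\preceq(1+\eps)\calL$ for every $c$.

It remains to recall why a sparsifier of the complete graph has many edges (compare~\cite{bss}).
Let $z_{ab}$ be the edge weights of $\calL_c$.
Traces give $\sum z_{ab}\geq\frac12\binom h2\geq h^2/8$.
Also $2\sum(z_{ab}-1)^2\leq\|\calL_c-\calL\|_F^2\leq\eps^2h^3$, so $\sum z_{ab}^2\leq\eps^2h^3+h^2$.
By Cauchy--Schwarz, each of the $r+1$ groups has at least
\[
\frac{h^4}{64(\eps^2h^3+h^2)}\geq\frac1{128}\min\{h/\eps^2,h^2\}
\]
selected rows.
\end{proof}

\begin{proof}[Proof of Part 2]
Take $\lfloor d/2\rfloor$ blocks of indices of size $\lceil\frac{r+1}2\rceil$, and another $\lfloor d/2\rfloor$ blocks of size $\lfloor\frac{r+1}2\rfloor$.
Let $A(\beta)$ be diagonal, with entries $\beta_j$ on block $j$.
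Let $i$ lie in a block of the first kind and $t$ in a block of the second kind.
Set $\beta_j=1$ on these two blocks and $0$ elsewhere.
Then $A(\beta)$ has $r+1$ unit entries, so $\psi(\beta)=1$.

For every $s>0$, the matrix $A(\beta)+se_ie_t^\top+s^{-1}e_te_i^\top$ has rank $r$.
If $(i,t)\notin S$, its loss on $S$ tends to $0$ as $s\to\infty$, so $\psi_S(\beta)=0$.
Hence $S$ contains all $\Omega(r^2d^2)$ such pairs.
\end{proof}

\begin{proof}[Proof of Part 3]
It suffices to treat $D=1$, since we can stack $D$ copies with separate coefficients.
Let $s=\lfloor(64\eps)^{-2}\rfloor$ and $n=2s$.
Take the rows $a_{ci}=e_c+e_{ci}$ for $c\in[r]$ and $i\in[n]$, where all the vectors $e_c,e_{ci}$ are orthonormal.
Subtracting the guarantees for $\{0\}$ and $F$ gives
\begin{equation}
\label{eq:captured}
\Big|\sum_{c,i}(w_{ci}-1)\|\Pi_Fa_{ci}\|^2\Big|\leq4\eps rn .
\end{equation}
Let $C$ be the set of groups $c$ with fewer than $s$ selected rows, and let $W$ be their total weight.
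Suppose that $|C|\geq r/2$.
Taking $F=\spn\{e_c:c\in C\}$ gives $W\geq|C|n-4\eps rn$.

For $c\in C$, let $u_c$ be $s^{-1/2}$ times a sum of $s$ distinct vectors $e_{ci}$, including all selected ones.
Apply~\eqref{eq:captured} to $F_\pm=\spn\{e_c\pm u_c:c\in C\}$ and subtract.
This gives $2s^{-1/2}(W-|C|s)\leq8\eps rn$.
But $W-|C|s\geq rn/8$ and $s^{-1/2}\geq64\eps$, so the left side is at least $16\eps rn$.
This contradiction shows that at least $rs/2$ rows are selected.
\end{proof}

\section{Coresets for quantile and $\ell_p$-regression}
\label{sec:lp}

Fix $p\in[1,\infty)$ and $\alpha\in(0,1)$, and let
\[
\phi(x)=\alpha\max\{x,0\}^p+(1-\alpha)\max\{-x,0\}^p .
\]
The case $p=1$ is the quantile loss, used with factors in~\cite{cdg}, and $\alpha=1/2$ gives $\ell_p$-regression.
The objective is $\min_{\rank L\leq r}\sum_{i,t}\phi(A(\zeta)_{it}-L_{it})$.
In Definition~\ref{def:coreset} we replace the square by $\phi$.
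In Definition~\ref{def:row} we replace the squared distance by $\ell(a,F)=\min_{f\in F}\sum_t\phi(a_t-f_t)$.
Remark~\ref{rem:compose} then holds with rows rescaled by $w_i^{1/p}$.

In this section, constants and degrees of polynomials may depend on $p$ and $\alpha$.
With $c_0=\min\{\alpha,1-\alpha\}$, we have
\begin{equation}
\label{eq:phi}
c_0|x|^p\leq\phi(x)\leq|x|^p,\qquad |\phi(x+y)-\phi(x)|\leq p|y|(|x|+|y|)^{p-1}.
\end{equation}

\begin{theorem}[\bf Coresets for the loss $\phi$]
\label{thm:lp}
Every panel has a subpanel of size $\poly(r,D,1/\eps)$ that is an $\eps$-coreset for IFE with loss $\phi$.
It can be found with probability at least $0.9$ using polynomially many arithmetic operations and ordinary $\ell_p$-regressions of polynomial size.
\end{theorem}

\subsection{Proof overview and notation}

We again find a loading space (Lemma~\ref{lm:lp-loading}) and use it to define sampling probabilities (Lemma~\ref{lm:lp-rows}).
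The cost no longer expands into linear conditions, and a query has a number of parameters that grows with $T$.
We handle this by a Rademacher complexity bound that is free of $T$ (Lemma~\ref{lm:rad}).

Let $\dist_p$ denote distance in $\ell_p$, and put
\[
\opt(A)=\min_{\rank L\leq r}\|A-L\|_p,\qquad \nu_V(A)=\Big(\sum_t\dist_p(A_{\cdot t},V)^p\Big)^{1/p}.
\]
Then $\nu_V$ is a seminorm on $\calA$.
We say that $V$ has \emph{$p$-distortion} $K\geq1$ if $\nu_V\leq K\opt$ on $\calA$.

Call a basis $\{B^{(j)}\}$ \emph{balanced} for a seminorm $\nu$ if $\nu(B^{(j)})\in\{0,1\}$ and $|c_j|\nu(B^{(j)})\leq2\nu(\sum_lc_lB^{(l)})$ for all $c$ and $j$.
Such a basis exists by Auerbach's lemma, and the local search of~\cite{ak} finds one.
Modulo the kernel of $\nu$, start with a basis of unit vectors and minimize $\nu(\sum_lc_lB^{(l)})$ subject to $c_j=1$.
If the value is below $1/2$ for some $j$, replace $B^{(j)}$ by the normalized minimizer, which at least doubles the determinant.
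The algorithm needs this only for $\nu_V$ and for the $\ell_p$ norm on $V$.
There each step is an $\ell_p$-regression.
Both seminorms are within a factor $\sqrt{NT}$ of their Euclidean versions, so polynomially many steps suffice from a Euclidean-orthogonal start.

Given a balanced basis for $\nu_V$, let $R^{(j)}$ be the residual of $B^{(j)}$ after fitting each column in $V$ in $\ell_p$.
Then $\|R^{(j)}\|_p\leq1$, and every $A\in\calA$ can be written as
\begin{equation}
\label{eq:split}
A=(\text{a matrix with columns in }V)+\sum_j\theta_jR^{(j)},\qquad|\theta_j|\leq2\nu_V(A).
\end{equation}

\begin{lemma}[\bf Loading spaces in $\ell_p$]
\label{lm:lp-loading}
With probability at least $1-2\delta$, one can find $V$ whose dimension and $p$-distortion are at most $\poly(r,D,\log(NT),1/\delta)$.
\end{lemma}

\begin{lemma}[\bf Row coresets for the loss $\phi$]
\label{lm:lp-rows}
Given $V$ of dimension $m$ and $p$-distortion $K$, one can find an $\eps$-row coreset of size $\poly(m,r,D,K,1/\eps,1/\delta)$ with probability at least $1-\delta$.
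\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lp}}

\begin{proof}
Let $n\geq2$ be the longer side of the current panel.
In one round, apply the two lemmas to the rows and then to the columns, with error $\eps/(8\log_2n)$ and $\delta=1/(120\log_2n)$.
Both sides become at most $(2rD\log_2n/\eps)^C$ for a constant $C$.
Perform rounds as long as this bound is at most $\sqrt n$.

Since $\log_2n$ at least halves in each round, the values $1/\log_2n$ sum to at most $2$.
So the errors sum to at most $\eps/2$, and the product of the approximation factors lies in $1\pm\eps$.
The failure probabilities, $6\delta$ per round, sum to at most $0.1$.
On stopping, $\sqrt n<(2rD\log_2n/\eps)^C$, which implies $n\leq\poly(r,D,1/\eps)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:lp-loading}: Loading spaces in $\ell_p$}

We combine adaptive sampling~\cite{drvw} with the maximum-volume argument of~\cite{cgklpw}.

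\begin{proof}
Start with $V=V_0$ from Lemma~\ref{lm:loading}(a), and fix an outcome in which it succeeds.
Comparing $\ell_p$ with $\ell_2$, its $p$-distortion is at most $K_0=\sqrt{2DNT/\delta}$.

One round enlarges $V$ as follows.
Let $h=\sum_j|R^{(j)}|$ entrywise, so $\|h\|_p\leq D$.
If $h=0$, then $\nu_V=0$ and we leave $V$ unchanged.
Otherwise, draw $t_1,\ldots,t_s$ independently from $\pi_t=\|h_{\cdot t}\|_p^p/\|h\|_p^p$, where $s=\lceil2r(2D)^p\rceil$.
Obtain $V'$ by adding these columns of all $D$ generators to $V$.

Fix $A=L+O$ in $\calA$, with $\rank L\leq r$ and $\|O\|_p=\opt(A)$.
Write $\hat A_t=A_{\cdot t}/\pi_t^{1/p}$, and define $\hat L_t$ and $\hat O_t$ likewise.
Columns with $\pi_t=0$ lie in $V$.
So $\nu_{V'}(A)^p=\Exp_{t_0\sim\pi}\dist_p(\hat A_{t_0},V')^p$.
By~\eqref{eq:split}, this distance is always at most $2D\nu_V(A)$.

Among $\hat L_{t_0},\ldots,\hat L_{t_s}$, choose a maximum-volume basis of their span, breaking ties at random.
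By symmetry, position $0$ is chosen with probability at most $r/(s+1)$.
If it is not chosen, Cramer's rule gives $\hat L_{t_0}=\sum_{l\geq1}c_l\hat L_{t_l}$ with $|c_l|\leq1$.
Then $\dist_p(\hat A_{t_0},V')\leq\sum_{l\geq0}\|\hat O_{t_l}\|_p$.
Therefore
\[
\Exp\,\nu_{V'}(A)^p\leq(s+1)^p\opt(A)^p+\tfrac12\nu_V(A)^p .
\]

After $\lceil p\log_2K_0\rceil$ rounds, the dimension is as claimed, and the seminorm $\bar\nu=\Exp\,\nu_V$ satisfies $\bar\nu\leq3(s+1)\opt$.
Take a balanced basis $\{B^{(j)}\}$ for $\bar\nu$.
With probability at least $1-\delta$, we have $\sum_j\nu_V(B^{(j)})\leq D/\delta$, and $\nu_V(B^{(j)})=0$ whenever $\bar\nu(B^{(j)})=0$.
In that event $\nu_V\leq(2D/\delta)\bar\nu$ on all of $\calA$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:lp-rows}: Sampling individuals}

\begin{lemma}[\bf Rademacher complexity]
\label{lm:rad}
For $i\in[n]$, let $u_i\in\R^m$ and $e_{i1},\ldots,e_{iD}\in\R^T$ satisfy $\|u_i\|_1+\sum_j\|e_{ij}\|_p\leq1$.
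Let $\calH\subseteq[0,1]^n$ consist of all vectors $g$ of the form
\[
g_i=\ell\Big(\sum_{a\in[m]}u_{ia}C_a+\sum_{j\in[D]}\theta_je_{ij},\ F\Big),\qquad\|C_a\|_p\leq1,\quad|\theta_j|\leq1,\quad\dim F\leq r .
\]
Let $\eta\in(0,1)$. If $n\geq\poly(m,r,D,1/\eta)$, then uniform signs $\sigma\in\{\pm1\}^n$ satisfy $\Exp_\sigma\sup_{g\in\calH}\frac1n|\langle\sigma,g\rangle|\leq\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:lp-rows}]
Let the columns of $U\in\R^{N\times m}$ be a balanced basis of $(V,\|\cdot\|_p)$.
Define
\[
s_i=\|U_i\|_1+\sum_j\|R^{(j)}_i\|_p,\qquad\calG=\sum_is_i^p\leq(m+D)^p .
\]
Rows with $s_i=0$ vanish throughout $\calA$.
Draw $n$ rows independently with probabilities $s_i^p/\calG$, and give each draw weight $\calG/(ns_i^p)$.

Consider a query $(A,F)$.
If its cost is zero, so is its weighted cost.
Otherwise, scale $A$ so that $\sum_i\dist_p(A_i,F)^p=1$.
Its cost is then at least $c_0$, and $\opt(A)\leq1$.
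By~\eqref{eq:split}, $A=UC+\sum_j\theta_jR^{(j)}$ with $|\theta_j|\leq2K$.
The triangle inequality gives $(\sum_i\dist_p(U_iC,F)^p)^{1/p}\leq3KD$.

Since the basis is balanced, the Hahn--Banach theorem gives for each $a\in[m]$ a vector $y\in\R^N$, of dual norm at most $2$, with $y^\top U=e_a^\top$.
Thus $C_a=\sum_iy_iU_iC$, and H\"older's inequality yields $\dist_p(C_a,F)\leq6KD$.
Subtracting an element of $F$ from each $C_a$ does not change the cost of any row.
So we may assume $\|C_a\|_p\leq6KD$.

Hence $\ell(A_i,F)=(6KDs_i)^pg_i$, where $g_i$ has the form in Lemma~\ref{lm:rad} with $u_i=U_i/s_i$ and $e_{ij}=R^{(j)}_i/s_i$.
The sampling error of the query is $(6KD)^p\calG$ times the difference between the empirical and true means of $g$.
By symmetrization and Markov's inequality, with probability at least $1-\delta$ this difference is at most $2\eta/\delta$ for all queries.
Choose $\eta=c_0\eps\delta/\big(2(6KD)^p(m+D)^p\big)$.
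\end{proof}

\noindent
It remains to prove Lemma~\ref{lm:rad}.
We approximate each query using a few random periods, drawn from a distribution that does not depend on the query.
Subtracting the loss of the residual and discarding its large entries is a device from active regression~\cite{mmwy,wy}.

\begin{proof}[Proof of Lemma~\ref{lm:rad}]
Let $h_{it}=\sum_j|(e_{ij})_t|$ and $e_{it}(\theta)=\sum_j\theta_j(e_{ij})_t$.
Then $|e_{it}(\theta)|\leq h_{it}$ and $\sum_th_{it}^p\leq1$.
Fix a probability vector $\mu$ on $[T]$ with $\mu_t\geq\frac1n\sum_ih_{it}^p$.
Let $k=m+r$, $b_*=(4k/c_0)^p$ and $M=b_*/\eta$.
We prove a bound of $O(\eta)$, which suffices after rescaling $\eta$.

\emph{Step 1: bounded coefficients.}
Fix $g\in\calH$.
By~\eqref{eq:phi}, the minimizer $f\in F$ in the definition of $g_i$ has $\|f\|_p\leq2/c_0$.
Take a balanced basis of $F$, multiply it by $4/c_0$, and pad it with zeros to get $f^{(1)},\ldots,f^{(r)}$.
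Each minimizer then has coefficients in $[-1,1]$.
Let $x_t=(C_{1t},\ldots,C_{mt},f^{(1)}_t,\ldots,f^{(r)}_t)\in\R^k$ and $b_t=\|x_t\|_1$, so that $\sum_tb_t^p\leq b_*$.
With $Z_i=\{u_i\}\times[-1,1]^r\subseteq[-1,1]^k$,
\begin{equation}
\label{eq:bracket}
g_i=\sum_t\phi(e_{it}(\theta))+\min_{z\in Z_i}\sum_t\big[\phi(x_t^\top z+e_{it}(\theta))-\phi(e_{it}(\theta))\big].
\end{equation}

\emph{Step 2: truncation.}
Call $t$ \emph{heavy} if $b_t>M\mu_t^{1/p}$, and \emph{light} otherwise.
For heavy $t$, replace the bracket in~\eqref{eq:bracket} by $\phi(x_t^\top z)$.
By~\eqref{eq:phi}, the change is $O(h_{it}b_t^{p-1}+h_{it}^p)$ for all $z$.
Its average over $i$ is $O(\mu_t^{1/p}b_t^{p-1}+\mu_t)=O(b_t^p/M)$.

Let $\chi_{it}$ be the indicator of $h_{it}\leq M^2\mu_t^{1/p}$.
For light $t$ with $\chi_{it}=0$, delete the bracket.
Here $b_t\leq h_{it}/M$, so the change is $O(h_{it}^p/M)$.
The two operations change $g$ by $O(b_*/M)=O(\eta)$ in the norm $\frac1n\|\cdot\|_1$.

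\emph{Step 3: sampling periods.}
The sum over heavy periods equals $\Exp\,\phi(y^\top z)$, where $y=b_*^{1/p}x_t/b_t$ with probability $b_t^p/b_*$ for each heavy $t$, and $y=0$ otherwise.
For $\mu_t>0$, let $\hat e_{it}(\theta)=e_{it}(\theta)/\mu_t^{1/p}$.
Let $\hat x_t=x_t/\mu_t^{1/p}$ for light $t$ and $\hat x_t=0$ for heavy $t$.
Light periods with $\mu_t=0$ contribute nothing, so the sum over light periods equals $\Exp_{t\sim\mu}\varphi_{it}(\hat x_t,\theta,z)$, where
\[
\varphi_{it}(\xi,\theta,z)=\chi_{it}\big[\phi(\xi^\top z+\hat e_{it}(\theta))-\phi(\hat e_{it}(\theta))\big].
\]
We have $\|y\|_1,\|\hat x_t\|_1\leq M$, and $|\hat e_{it}(\theta)|\leq M^2$ when $\chi_{it}=1$.
On these ranges, both integrands are bounded by some $\Lambda=O(M^{2p})$.
They are $\Lambda$-Lipschitz in $z,\theta$ for the $\ell_\infty$ norm and in $y,\xi$ for the $\ell_1$ norm.

Replace the two expectations by averages over independent samples $y_1,\ldots,y_s$ and $\mathbf t=(t_1,\ldots,t_s)\sim\mu^s$.
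Use Hoeffding's inequality on a grid of mesh $\eta/\Lambda$ in $[-1,1]^k$.
For some $s=\poly(k,\Lambda,1/\eta)$ and each $i$, the expected supremum over $z$ of the resulting error is $O(\eta)$.

\emph{Step 4: a random net.}
The approximating vector has coordinates
\[
\sum_t\phi(e_{it}(\theta))+\min_{z\in Z_i}\frac1s\sum_{l\in[s]}\big[\phi(y_l^\top z)+\varphi_{it_l}(\xi_l,\theta,z)\big],\qquad\xi_l=\hat x_{t_l}.
\]
Given $\mathbf t$, it depends on the query only through $\theta\in[-1,1]^D$ and the $2s$ vectors $y_l,\xi_l$, each of $\ell_1$ norm at most $M$.
The dependence is $O(\Lambda)$-Lipschitz; the first sum is $O(1)$-Lipschitz in $\theta$ because $\sum_th_{it}^p\leq1$.
Round these parameters to nets of radius $\eta/\Lambda$, and clip the coordinates to $[0,1]$.
This gives a set $\calN_{\mathbf t}\subseteq[0,1]^n$, independent of $g$, such that
\[
\log|\calN_{\mathbf t}|=O\big((D+sk)\log(\Lambda/\eta)\big),\qquad
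\Exp_{\mathbf t}\min_{g'\in\calN_{\mathbf t}}\tfrac1n\|g-g'\|_1=O(\eta)\quad\text{for every }g\in\calH .
\]
The law of $\mathbf t$ does not depend on $g$.
Hence, for every $\sigma$,
\[
\sup_{g\in\calH}\tfrac1n|\langle\sigma,g\rangle|\leq O(\eta)+\Exp_{\mathbf t}\max_{g'\in\calN_{\mathbf t}}\tfrac1n|\langle\sigma,g'\rangle| .
\]
For fixed $\mathbf t$, the expectation of the maximum over $\sigma$ is at most $\sqrt{2\ln(2|\calN_{\mathbf t}|)/n}$.
This is at most $\eta$ once $n\geq\poly(m,r,D,1/\eta)$.
\end{proof}

\section{Conclusion, limitations, and future work}

The number of fixed effects is no obstacle to coresets for panel regression.
For least squares with $q=0$ and $\eps\geq d^{-1/2}$, a subpanel needs $\Theta(rd/\eps^2)$ individuals and $\Theta(rd/\eps^2)$ periods in the worst case.

Several questions remain.
Our lower bounds for panels do not address the dependence on $q$, and they do not match the upper bound for $\eps\ll d^{-1/2}$.
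For arbitrary weighted sets of pairs and $q=0$, the optimal size lies between $\Omega(r^2d^2)$ and $O(r^2d^2/\eps^4)$.
The exponents in Theorem~\ref{thm:lp} and the constants throughout are not optimized, and we report no experiments.
Finally, the panel must be balanced.
With fixed effects a missing observation cannot be treated as a zero, so unbalanced panels need a different argument.

\end{document}
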